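# Beyond diamonds — classifying the regular convex relaxations of quadratic problems that decompose over chordal graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The semidefinite (SDP) relaxation of a quadratic problem can be split, without loss, over the cliques of any chordal sparsity graph. We determine which other relaxations in the lifted space $(x,X)$ have this property. We consider families of closed convex sets that are stable under deleting, permuting and duplicating variables. We also assume regularity: $X_{ii}+X_{jj}-2X_{ij}$ is nonnegative and vanishes only for duplicates. We prove that such a family admits completions on all chordal graphs only if it is defined by one semidefiniteness condition together with constraints on single variables, or by constraints on at most three variables at a time. Completion for two blocks sharing at most four variables already forces this, and four is optimal. It follows that every regular decomposable relaxation of a binary problem contains the SDP relaxation or the triangle relaxation. Moreover, no family strictly between the Boolean Quadric Polytope and the SDP relaxation has completions for overlaps of size three, and neither does the polytope itself.

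**Keywords** Quadratically Constrained Quadratic Programs · Matrix Completion · Chordal Graph · Boolean Quadric Polytope · Semidefinite Relaxation

**Mathematics Subject Classification** 90C20 · 90C22 · 90C09 · 15A83

## 1 Introduction and literature review

Let $\Omega\subseteq\mathbb R$ have at least two elements. A quadratically constrained quadratic problem over $\Omega$ reads

$$
\min\{x^\top Q_0x+q_0^\top x\;:\;x^\top Q_lx+q_l^\top x\le b_l\ \ (l\in\mathcal I),\ \ x\in\Omega^n\}.
$$

The binary case is $\Omega=\{0,1\}$. Lower bounds are usually obtained by introducing a matrix $X$ in place of $xx^\top$ and solving

$$
\min\{\langle Q_0,X\rangle+q_0^\top x\;:\;\langle Q_l,X\rangle+q_l^\top x\le b_l\ \ (l\in\mathcal I),\ \ (x,X)\in\mathcal K\},
$$

where $\mathcal K$ is a convex set containing all pairs $(x,xx^\top)$ with $x\in\Omega^n$. The Semidefinite Programming (SDP) relaxation uses $X\succeq xx^\top$. In the binary case the smallest choice is the Boolean Quadric Polytope (BQP) [17].

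When the data are sparse, one would like to impose $\mathcal K$ only on the cliques of a sparsity graph. This *block relaxation* loses nothing if each of its feasible partial matrices can be completed inside $\mathcal K$. Grone, Johnson, Sá and Wolkowicz [10] proved that positive semidefinite completions always exist on chordal graphs. Their theorem underlies sparse semidefinite optimization; see [8], the survey [22] and the recent work [12]. The same holds for Euclidean distance matrices [1] and for the nonconvex family of hyperbolic distance matrices [19]. It fails for completely positive and doubly nonnegative matrices [6].

Bettiol, Bomze, Létocart, Rinaldi and Traversi [2] sought a relaxation that is stronger than SDP and decomposes equally well. They proved that the BQP has completions on chordal graphs whose maximal cliques share at most two nodes, as in the diamond graph. They conjectured the same for all chordal graphs. The conjecture fails for overlap three. This can be deduced from an example of Bryant, Nies and Tupper [4] on $\ell_1$-metrics, and Example 1 below gives a direct verification.

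The question behind the conjecture remains: *which convex relaxations decompose over chordal graphs, and is any of them stronger than SDP?* The works above fix a family of matrices and look for the good graphs. We fix the graphs and look for the good families.

We consider closed convex families that are stable under deleting, permuting and duplicating variables. We also require a regularity condition, which holds automatically inside the SDP relaxation. Theorem 1 states that such a family decomposes only if it is semidefinite or is defined by constraints on triples of variables. Theorem 2 deduces, for every $\Omega$, that the SDP relaxation is the only decomposable relaxation of this kind that is at least as strong as SDP. No assumption of tractability is made.

The proof finds a metric hidden in the family and distinguishes two cases, according to whether short geodesics are unique. Several ideas come from metric geometry. The link between amalgamation and an associative addition of distances is standard; see [5]. The case of unique geodesics parallels Birkhoff's characterization of the classical geometries [3], recently extended by Lebedeva and Petrunin [13]. The passage from four points to arbitrarily many is modelled on the ball intersection theorems of Lindenstrauss [14] and of Miesch and Pavón [16]; the use of alternating short steps comes from the latter. None of these results is needed in the proofs.

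Section 2 gives the definitions and states the classification. Section 3 treats variables with equal first and second moments, and Section 4 the general case. Section 5 applies the result to relaxations.

## 2 Convex classes and block relaxations

Let $V$ be a finite nonempty set of *nodes*, let $\mathcal S^V$ be the space of symmetric matrices indexed by $V$, and let $e$ be the all-ones vector. For $(x,X)\in\mathbb R^V\times\mathcal S^V$ put

$$
h_i=(x_i,X_{ii})\in\mathbb R^2,\qquad D_{ij}=X_{ii}+X_{jj}-2X_{ij}.
$$

We call $h_i$ the *label* of node $i$. The map $(x,X)\mapsto(h,D)$ is a linear change of coordinates.

**Definition 1** A *class* $\mathcal K$ assigns to each $V$ a nonempty closed convex set $\mathcal K(V)\subseteq\mathbb R^V\times\mathcal S^V$ such that, for every map $f:W\to V$,

$$
(x,X)\in\mathcal K(V)\ \Longrightarrow\ \big((x_{f(i)})_{i\in W},(X_{f(i)f(j)})_{i,j\in W}\big)\in\mathcal K(W).
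$$

Its members are called *configurations*. The class is *regular* if all configurations satisfy $D_{ij}\ge0$, and $D_{ij}=0$ implies that $h_i=h_j$ and $D_{ic}=D_{jc}$ for all $c$. In that case we call $i$ and $j$ *twins*.

If $X\succeq xx^\top$ throughout the class, then it is regular. We write $H\subseteq\mathbb R^2$ for the closed convex set of all labels that occur, and $H^\circ$ for its relative interior.

**Definition 2** Let $G$ be a graph on $V$. Suppose that the labels, and the entries $X_{ij}$ on the edges, are specified so that each clique carries a configuration. If all such data extend to a member of $\mathcal K(V)$, then $G$ is *$\mathcal K$-completable*. The class has the *overlap property* $(O_r)$ if any two configurations on $V_1$ and $V_2$ that agree on $V_1\cap V_2$, where $0\le|V_1\cap V_2|\le r$, have a common extension to $V_1\cup V_2$.

We write $M\succeq_e0$ if $w^\top Mw\ge0$ whenever $e^\top w=0$. A Euclidean distance matrix (EDM) is a matrix of squared distances between points of a Euclidean space. By Schoenberg's theorem [21], a symmetric $D$ with zero diagonal is an EDM if and only if $-D\succeq_e0$.

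**Definition 3** A class is *3-local* if $(x,X)$ is a configuration whenever all its restrictions to at most three nodes are. It is *semidefinite* if there is a symmetric function $B:\mathbb R^2\times\mathbb R^2\to\mathbb R$, affine in each argument, such that

$$
\mathcal K(V)=\big\{(x,X):\ h_i\in H\ \ \forall i,\quad \big(X_{ij}+B(h_i,h_j)\big)_{i,j\in V}\succeq0\big\}\qquad\forall V,
$$

or such that the same holds with $\succeq_e$ in place of $\succeq$.

The SDP relaxation corresponds to $B(h_i,h_j)=-x_ix_j$. Our main result is the following.

**Theorem 1** *For a regular class $\mathcal K$ the following are equivalent:*

1. *every chordal graph is $\mathcal K$-completable;*
2. *$\mathcal K$ has property $(O_4)$;*
3. *$\mathcal K$ is semidefinite, or $\mathcal K$ is 3-local and every chordal graph on at most four nodes is $\mathcal K$-completable.*

### 2.1 Basic properties

*From here to the end of Section 4.2, $\mathcal K$ is a regular class with $(O_3)$.* If $D$ always vanishes, then $(O_0)$ and regularity make $H$ a single point, and $\mathcal K$ is 3-local. We exclude this case.

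To *mix* configurations is to take a convex combination. To *attach* a configuration to another *along* $S$ is to apply the overlap property with $V_1\cap V_2=S$. A configuration is *constant* if all its nodes are twins. We use three facts about a convex set $C$; the first two are [20, Theorems 6.6 and 6.8].

- **(F1)** For a linear map $\pi$, we have $\pi(\operatorname{ri}C)=\operatorname{ri}\pi(C)$.
- **(F2)** A point $(y,z)$ lies in $\operatorname{ri}C$ if and only if $y$ is in the relative interior of the projection of $C$ and $z$ is in the relative interior of the fibre over $y$.
- **(F3)** If $C$ is the graph of a function, then that function is affine.

For $\eta:V\to H$, let $F(\eta)$ be the closed convex set of matrices $D$ of the configurations with labels $\eta$. We view it in the space of symmetric matrices with zero diagonal. The configurations in which all labels equal $h$ form the *layer* $h$.

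**Lemma 1**

(a) *$F(\eta)$ is nonempty, and its restriction to $W\subseteq V$ is all of $F(\eta|_W)$.*

(b) *If $\eta$ takes values in $H^\circ$, then $F(\eta)$ has nonempty interior. For $h,h'\in H^\circ$ there is $\theta>0$ such that $\theta D$ is in layer $h'$ whenever $D$ is in layer $h$.*

(c) *A subset of $F(\eta)$ is bounded if its entries on some connected spanning graph are bounded. Hence the projection of $F(\eta)$ onto these entries is closed.*

*Proof* (a) Add the missing nodes one at a time by $(O_0)$.

(b) Each layer $h\in H^\circ$ contains a pair with $D_{ij}>0$. If $H$ is a point, this was assumed. Otherwise, take a pair with distinct labels whose midpoint is $h$, and average it with the reversed pair. Duplicating nodes now gives a positive multiple of every cut matrix, and the cut matrices span the space. So the layer has nonempty interior.

For small $\theta>0$ we have $\eta=\theta h+(1-\theta)\eta'$ with $\eta':V\to H$. Thus $F(\eta)$ contains $\theta D+(1-\theta)D'$ for every $D$ in layer $h$ and a fixed $D'\in F(\eta')$. If $\eta$ is constant, we can take $D'=0$.

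(c) Otherwise $\mathcal K(V)$ has a recession direction with zero labels and a matrix $Z\ne0$ that vanishes on the graph. Adding it to a constant configuration gives a configuration with $D=Z$. By regularity and connectedness all its nodes are twins, so $Z=0$. □

We call a triple of nodes with labels $\eta$ in $H^\circ$ *strict* if its matrix $D$ is an interior point of $F(\eta)\subseteq\mathbb R^3$.

## 3 Two overlapping blocks — geometry of a layer

In this section we fix $h\in H^\circ$. Nodes have label $h$ unless stated otherwise. The possible values of $D_{ij}$ form a closed interval $J$ with endpoints $0$ and $\Delta\in(0,\infty]$.

### 3.1 The hidden metric

**Lemma 2** *There is a continuous, strictly increasing $\varphi:J\to[0,\infty)$ with $\varphi(0)=0$ for which the following hold, where $\psi=\varphi^{-1}$, $L=\sup\varphi$ and $\rho_{ij}=\varphi(D_{ij})$.*

(a) *In every configuration of the layer, $\rho$ satisfies the triangle inequality.*

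(b) *The metric of every finite subset of $\mathbb R$ of diameter less than $L$ occurs as $\rho$.*

(c) *For $2t<L$, the number $\psi(2t)$ is at least $2\psi(t)$ and is a concave function of $\psi(t)$.*

*Proof* For $p,q\in J$, let $p\oplus q$ be the largest value of $D_{ac}$ over triples with $D_{ab}\le p$ and $D_{bc}\le q$. By Lemma 1(c), the maximum is attained and is upper semicontinuous in $(p,q)$. The operation is commutative, nondecreasing and concave, and $p\oplus0=p$. Monotonicity and the inequality $\theta p\oplus\theta q\ge\theta(p\oplus q)$ for $0<\theta<1$ give lower semicontinuity. If $2p\in J$, mixing the triples with values $(2p,0,2p)$ and $(0,2p,2p)$ gives $p\oplus p\ge2p$. Hence $p\oplus p\ge\min\{2p,\Delta\}$ for all $p$.

To prove associativity, take a triple with $D_{ac}\le p\oplus q$, $D_{cd}\le r$ and $D_{ad}=(p\oplus q)\oplus r$. Scale down a triple attaining $p\oplus q$ to obtain $(a,b,c)$ with this value of $D_{ac}$ and with $D_{ab}\le p$, $D_{bc}\le q$. Attach it along $\{a,c\}$. Then $D_{bd}\le q\oplus r$, so $(p\oplus q)\oplus r\le p\oplus(q\oplus r)$. Commutativity gives the reverse inequality.

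If $\Delta=\infty$, extend the operation continuously by $p\oplus\infty=\infty$. We apply Ling's theorem [15]. It states that a continuous, commutative, associative, nondecreasing operation on $[0,\Delta]$, with neutral element $0$ and with $p\oplus p>p$ on $(0,\Delta)$, satisfies

$$
\varphi(p\oplus q)=\min\{\varphi(p)+\varphi(q),\varphi(\Delta)\}
$$

for a continuous, strictly increasing $\varphi:[0,\Delta]\to[0,\infty]$ with $\varphi(0)=0$. If $\Delta<\infty$, then $\varphi(\Delta)\le2\varphi(\Delta/2)<\infty$.

This gives (a), (c), and (b) for three points. Suppose that $t_0<\dots<t_j$ have been realized. Attach $\{t_0,t_j,t_{j+1}\}$ along $\{t_0,t_j\}$. The triangle inequality forces all the remaining distances, which proves (b) by induction. □

**Definition 4** Let $\alpha,\beta>0$ with $\alpha+\beta<L$. An *$(\alpha,\beta)$-segment* is a triple $(a,u,b)$ with $\rho_{au}=\alpha$, $\rho_{ub}=\beta$ and $\rho_{ab}=\alpha+\beta$. An *$(\alpha,\beta)$-diamond* is a configuration formed by two such segments $(a,u,b)$ and $(a,u',b)$ with $\rho_{uu'}>0$. The layer is *flexible* if it contains diamonds for all such $(\alpha,\beta)$, and *rigid* otherwise.

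Fix nodes $a,b$ with $0<\rho_{ab}<L$, and let $R_{ab}$ be the set of possible pairs $(D_{ac},D_{bc})$. By Lemma 1(b) and (F2), this set has nonempty interior, and its interior points correspond to the strict triples.

### 3.2 Rigid layers

**Proposition 1** *For a rigid layer there are $k\ge0$ and $t_0>0$ with the following properties.*

(a) *For $0<t\le t_0$ there is no $(t,t)$-diamond, and $k\psi(t)<1$. Every $(t,t)$-segment $(a,u,b)$ and every node $c$ satisfy*

$$
D_{ac}+D_{bc}-2D_{uc}=2\psi(t)\,(1-kD_{uc}).\tag{1}
$$

(b) *If $k=0$, the layer consists of all EDMs. If $k>0$, it consists of all $D$ with $(1-kD_{ij})\succeq0$, that is, of the EDMs of points on spheres of squared radius $1/(2k)$.*

*Proof* (a) Suppose there is no $(\alpha,\beta)$-diamond, and let $t\le t_0:=\min\{\alpha,\beta\}/2$. There is no $(t,t)$-diamond either: attaching the set $\{-\alpha,-t,t,\beta\}$ along its two ends would produce an $(\alpha,\beta)$-diamond.

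Take two configurations $(a,u,b,c)$ and $(a,u',b,c)$, each containing a $(t,t)$-segment, that agree on $\{a,b,c\}$. Attaching one to the other makes $u$ and $u'$ twins. So $D_{uc}$ is a function of $(D_{ac},D_{bc})$. By (F3) and symmetry, $D_{uc}=p(D_{ac}+D_{bc})+q$ for some constants $p,q$.

The choices $c=u$ and $c=a$ give $q=-2p\psi(t)$ and $p(\psi(2t)-2\psi(t))=\psi(t)$. Thus $p>0$, and (1) holds with the number $k_t$ defined by $2-2k_t\psi(t)=1/p$.

Now place $a,u,b,c$ at $-t,0,t,t'$ on the line, with $0<t'\le t_0$. We obtain

$$
\psi(t+t')+\psi(|t-t'|)-2\psi(t)-2\psi(t')=-2k_t\psi(t)\psi(t').
$$

The left side is symmetric in $t,t'$, so $k_t=k$ does not depend on $t$. Setting $t'=t$ gives $\psi(2t)=4\psi(t)-2k\psi(t)^2$. Hence $k\ge0$ by Lemma 2(c).

(b) Let $a,b$ be nodes of a configuration with $0<D_{ab}<\Delta$. Put $t=\rho_{ab}/N$ with $N$ large. Attach equally spaced collinear nodes $a=z_0,z_1,\dots,z_N=b$. Prolong this chain as far as needed in both directions, so that any three consecutive nodes form a $(t,t)$-segment.

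*Case $k>0$.* Put $\Gamma_{ij}=1-kD_{ij}$ and $\cos\theta=1-k\psi(t)$, with $0<\theta<\pi/2$. Equation (1) becomes

$$
\Gamma_{z_{j+1}c}+\Gamma_{z_{j-1}c}=2\cos\theta\;\Gamma_{z_jc}.
$$

Taking $c=a$ gives $\Gamma_{ab}=\cos N\theta\ge-1$. Hence $\Delta\le2/k$, and so $|\Gamma_{ab}|<1$. Solving the recurrence yields

$$
\Gamma_{z_jc}=\frac{\sin(N-j)\theta}{\sin N\theta}\,\Gamma_{ac}+\frac{\sin j\theta}{\sin N\theta}\,\Gamma_{bc}.
$$

As $N\to\infty$ we have $\theta\to0$, and the coefficient pairs become dense in the ellipse $\xi^2+\zeta^2+2\xi\zeta\Gamma_{ab}=1$. By closedness, for each $(\xi,\zeta)$ on this ellipse we can add a node $z$ with

$$
\Gamma_{zc}=\xi\Gamma_{ac}+\zeta\Gamma_{bc}\quad\text{for all old nodes }c.\tag{2}
$$

The choice $(\xi,\zeta)=(-1,0)$ shows that $\Delta=2/k$.

We prove $w^\top\Gamma w\ge0$ by induction on the number of nodes. By density, assume that all off-diagonal entries of $D$ lie in $(0,\Delta)$. Write $(w_a,w_b)=r(\xi,\zeta)$ with $(\xi,\zeta)$ on the ellipse. Replacing $a,b$ by the node $z$ of (2), with weight $r$, removes one node and leaves $w^\top\Gamma w$ unchanged. This proves $\Gamma\succeq0$.

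Conversely, an interior configuration on $n\ge2$ nodes must now have $\Gamma\succ0$. So $\Gamma$ is the Gram matrix of a basis of $\mathbb R^n$. By (2) we can add any unit vector in the span of two nonparallel vectors already present. Repeating this, we can add any finite set of unit vectors of $\mathbb R^n$.

*Case $k=0$.* Now $j\mapsto D_{z_jc}$ has constant second difference $2\psi(t)$, and $c=a$ gives $D_{ab}=N^2\psi(t)$. Therefore we can add a node $z$ with

$$
D_{zc}=(1-\zeta)D_{ac}+\zeta D_{bc}-\zeta(1-\zeta)D_{ab}\quad\text{for all old nodes }c.\tag{3}
$$

This holds first for $\zeta=j/N$, and then for all real $\zeta$ by closedness. In particular $\Delta=\infty$.

Let $w\ne0$ with $e^\top w=0$. For two nodes, $w^\top Dw\le0$ is clear. For more nodes, assume by density that there are no twins, and choose $a\ne b$ with $r=w_a+w_b\neq0$. Replacing $a,b$ by the node (3) with $\zeta=w_b/r$ and weight $r$ leaves $w^\top Dw$ unchanged. By induction $D$ is an EDM.

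Conversely, an interior configuration is a nondegenerate simplex. Repeated use of (3) adds any finite subset of its affine hull. □

### 3.3 Flexible layers

**Lemma 3** *In a flexible layer, let $D$ be a matrix on four nodes all of whose triples are configurations. If one of the triples is a segment, then $D$ is a configuration.*

*Proof* Let $T(\alpha,\beta)$ be the closed convex set of vectors $(D_{ac},D_{uc},D_{bc})$ of the configurations in which $(a,u,b)$ is an $(\alpha,\beta)$-segment. By $(O_2)$, its coordinate projections are all of $R_{au}$, $R_{ub}$ and $R_{ab}$. In a diamond, the choices $c=u$ and $c=u'$ give two points with the same projection to $R_{ab}$. So $T(\alpha,\beta)$ is three-dimensional.

Call a vector *strict* if the three triples containing $c$ are strict. Interior points of $T(\alpha,\beta)$ are strict. We also have:

($*$) A nonzero linear form that is maximized over $T(\alpha,\beta)$ at a strict point has three nonzero coefficients.

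Indeed, it would otherwise be maximized at an interior point of one of the projections.

Suppose the vector of $D$ is not in $T(\alpha,\beta)$. Joining it to an interior point, we find a strict boundary point, which we realize by a configuration $(a,u,b,c)$. By ($*$) there is a sign $\sigma$ such that $\sigma D_{uc}$ is as large as possible, given $D_{ac}$ and $D_{bc}$.

Let $\varepsilon>0$ be small. We insert a node $a'$ so that $(a,a',u)$ is an $(\varepsilon,\alpha-\varepsilon)$-segment. The triple $(a,u,c)$ is strict and $T(\varepsilon,\alpha-\varepsilon)$ is three-dimensional. So $D_{a'c}$ can take any value in a nonempty open interval $I$. For each such value, attach $a'$ along $\{a,u,c\}$.

By the triangle inequality, $(a',u,b)$ is an $(\alpha-\varepsilon,\beta)$-segment, and $|\rho_{a'c}-\rho_{ac}|\le\varepsilon$. Thus $I\times\{D_{uc}\}\times\{D_{bc}\}$ consists of strict points of $T(\alpha-\varepsilon,\beta)$. A supporting form at one of these points would have first coefficient zero. By ($*$), they are all interior points.

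Fix one such $a'$. Along $\{a',b,c\}$ we can now attach a node $u^*$ such that $(a',u^*,b)$ is an $(\alpha-\varepsilon,\beta)$-segment and $\sigma D_{u^*c}>\sigma D_{uc}$. The triangle inequality forces $\rho_{au^*}=\alpha$. So $(a,u^*,b,c)$ contradicts the maximality of $\sigma D_{uc}$. □

To pass to more nodes, we introduce two properties of a labelling $\eta:S\to H^\circ$ with $|S|\ge3$. Both refer to an arbitrary configuration on a set $V\supseteq S$ in which $S$ has labels $\eta$. The other labels are unrestricted. A vector $\tau\in\mathbb R^S$ is *admissible* if a new node $u$ with label $h$ and $D_{ua}=\tau_a$ would form a configuration with each pair of nodes of $S$.

- **Extension.** For every admissible $\tau$, the configuration can be extended by such a node $u$.
- **Steering.** Suppose that $u\in V\setminus S$ has label $h$ and that all triples in $S\cup\{u\}$ are strict. Then, for every $\sigma\in\{\pm1\}^S$, the configuration can be extended by a node $u^*$ with label $h$ and $\sigma_a(D_{u^*a}-D_{ua})>0$ for all $a\in S$.

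**Lemma 4** *For given $h$ and $\eta$, steering implies extension.*

*Proof* Let $C$ be the set of matrices of the configurations on $V\cup\{u\}$ with the prescribed labels. Let $\pi$ delete the entries between $u$ and $V\setminus S$. By Lemma 1(c), $\pi(C)$ is closed.

Suppose that $(D,\tau)\notin\pi(C)$, with $\tau$ admissible. Mix it with a small amount of $\pi(Y)$, where $Y\in\operatorname{ri}C$, so that it stays outside $\pi(C)$. By Lemma 1(a) and (F1), all triples in $S\cup\{u\}$ are now strict, and $D$ is the restriction of a point of $\operatorname{ri}C$. Let $\tau_0$ be the row of $u$ on $S$ at that point. Its triples are also strict.

The closed convex set $T=\{\tau':(D,\tau')\in\pi(C)\}$ contains $\tau_0$ but not $\tau$. Between them lies a boundary point $\tau_1$ of $T$, again with strict triples. Let $\omega\ne0$ be a linear form maximized over $T$ at $\tau_1$. Realize $\tau_1$ by a node $u$, and steer with signs satisfying $\sigma_a\omega_a\ge0$. The row of $u^*$ lies in $T$ and has a larger value of $\omega$, a contradiction. □

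**Proposition 2** *Let the layer $h$ be flexible and let $\eta\equiv h$. Extension holds for $|S|=3$. If $\mathcal K$ has $(O_4)$, it holds for all $|S|\ge3$.*

*Proof* We prove steering by induction on $n=|S|$ and apply Lemma 4. Choose $\delta>0$ so small that every $r\in\mathbb R^S$ with $|r_a-\rho_{ua}|\le n\delta$ for all $a$ satisfies $\delta<r_a<L-\delta$ and makes $(\psi(r_a))_a$ admissible.

A *move* of length $\delta'\in(0,\delta]$ from a node $v$, *aimed at* $A\subseteq S$, adds a node $v'$ with

$$
\rho_{vv'}=\delta',\qquad\rho_{v'a}=\rho_{va}+\sigma_a\delta'\quad(a\in A).
$$

The distances to the other nodes of $S$ then change by at most $\delta'$. We start at $u$ and make at most $n$ moves. Each triple $\{v,v',a\}$ is a segment, and each triple $\{v',a,b\}$ is a configuration by the choice of $\delta$. So a move with $|A|=2$ is possible by Lemma 3 and $(O_3)$. A move with $|A|>2$ is possible once extension is known for $|A|+1$ nodes.

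*The case $n=3$.* Aim a move of length $\delta$ at each of the three pairs in turn. Each distance changes in the desired direction by at least $2\delta-\delta>0$.

*The case $n=4$.* Let $S=\{a_1,\dots,a_4\}$. Consider the configuration on $\{u,v,a_1,a_2\}$ given by a move of length $\delta$ from $u$ to $v$, aimed at $\{a_1,a_2\}$. Let $C\subseteq\mathbb R^4$ be the set of possible rows of a further node $c$.

By the case $n=3$, the projection of $C$ to the coordinates $u,a_1,a_2$ contains all admissible rows. So the row of $a_3$ lies in its interior. The projection to the coordinates $u,v$ is $R_{uv}$, on whose interior $|\rho_{cu}-\rho_{cv}|<\delta$. By (F1), some point of $C$ has the row of $a_3$ and satisfies this strict inequality. Attach it along $\{u,a_1,a_2,a_3\}$; this is the only use of $(O_4)$. We obtain a version of the move with $|\rho_{va_3}-\rho_{ua_3}|<\delta$.

There is likewise a version with $|\rho_{va_4}-\rho_{ua_4}|<\delta$. Both versions satisfy both inequalities weakly, and each inequality confines one entry of $D$ to a fixed interval. So in the average of the two versions, both changes are smaller than some $\delta'<\delta$. Now make a move of length $\delta'$ from $v$, aimed at $\{a_3,a_4\}$. All four distances have then changed strictly in the desired directions.

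*The case $n\ge5$.* Order $S$ cyclically. Aim a move of length $\delta$ at the complement of each consecutive pair in turn, using extension for $n-1$ nodes. Each distance gains at least $(n-2)\delta-2\delta>0$. □

## 4 Classification — role of chordality

We now let the labels vary. We first show that the two kinds of layer cannot coexist.

**Lemma 5** *A flexible layer that contains a triple with $D$-values $(p,p,3p)$, where $p>0$, contains a matrix that is not an EDM. Consequently, the layers in $H^\circ$ are all rigid or all flexible.*

*Proof* Extension for three nodes gives the configuration with $D_{12}=D_{23}=D_{34}=D_{41}=p$ and $D_{13}=D_{24}=3p$. For $w=(1,-1,1,-1)$ we have $w^\top Dw=4p>0$.

By Proposition 1, a rigid layer contains only EDMs, and it contains the nondegenerate triangle $(p,p,3p)$ for small $p$. Suppose another layer is flexible. Lemma 1(b) transfers a multiple of this triangle to it, and transfers a multiple of the resulting non-EDM back. This is a contradiction. □

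### 4.1 The flexible case

**Proposition 3** *If $\mathcal K$ has $(O_4)$ and the layers in $H^\circ$ are flexible, then $\mathcal K$ is 3-local.*

*Proof* We prove steering for arbitrary $h\in H^\circ$ and $\eta:S\to H^\circ$. The idea is to replace each $a\in S$ by a proxy $a'$ in the layer of $u$.

Let $y_0=D_{ua}$. By strictness, there is a possible value $y$ between the labels $h$ and $h_a$ with $\sigma_a(y-y_0)>0$. Consider the triples $(v,a',a)$ with labels $(h,h,h_a)$ and $D_{a'a}=y$. By $(O_1)$, some of them have $D_{va}=y_0$. Among these, let $\varepsilon_a$ be the least value of $D_{va'}$, and call the minimizing triple *optimal*.

Regularity gives $\varepsilon_a>0$. Mixing with the triple in which $a'$ is a twin of $v$ shows that $\varepsilon_a\to0$ as $y\to y_0$. So we may assume $\varepsilon_a<\Delta$. Every triple with these labels and with $D_{a'a}=y$ satisfies

$$
D_{va'}<\varepsilon_a\ \Longrightarrow\ \sigma_a(D_{va}-y_0)>0.\tag{4}
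$$

Otherwise, mixing it with the triple in which $v$ is a twin of $a'$ would give $D_{va}=y_0$ and $D_{va'}<\varepsilon_a$.

Fix distinct $a,b\in S$. Let $C$ be the convex set of configurations on $\{u,a,a',b,b'\}$ in which $(u,a',a)$ and $(u,b',b)$ are the optimal triples. By $(O_2)$, the entry $D_{ab}$ takes on $C$ every value allowed in a triple $(u,a,b)$ with the given $D_{ua}$ and $D_{ub}$. The same holds for $D_{a'b'}$ and the triple $(u,a',b')$.

The actual value of $D_{ab}$ is interior to its range. By (F1), it is attained at a point of $C$ where $D_{a'b'}$ is in the relative interior of its own range. Since $(\varepsilon_a,\varepsilon_b)$ is interior to $J\times J$, the triple $(u,a',b')$ is strict there, by $(O_1)$ and (F2).

Attach this configuration to the given one along $\{u,a,b\}$. For each other $c\in S$, attach its optimal triple along $\{u,c\}$. Then average the results over all pairs $\{a,b\}$. The given configuration and the optimal triples are preserved, and now all triples $(u,a',b')$ are strict.

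Thus the row $(\varepsilon_a-\delta)_{a\in S}$ is admissible over the proxies for small $\delta>0$. Proposition 2 provides a node $u^*$ with this row. By (4), it is the node required for steering. Lemma 4 now gives extension.

Finally, let all restrictions of $(x,X)$ to at most three nodes be configurations. If the labels are in $H^\circ$, extension builds $(x,X)$ one node at a time. In general, mix with a constant configuration whose label is in $H^\circ$, and pass to the limit. □

### 4.2 The rigid case

**Proposition 4** *If the layers in $H^\circ$ are rigid, then $\mathcal K$ is semidefinite.*

*Proof* For $h,h'\in H^\circ$, let $d(h,h')$ be the least possible value of $D$ between these labels. The function $d$ is symmetric and jointly convex, and it vanishes exactly when $h=h'$.

*Step 1: midpoints seen from other layers.* Let $(a,u,b)$ be a $(t,t)$-segment in layer $h$, with $t\le t_0$, and let $z$ have any label. There is no $(t,t)$-diamond, so attaching along $\{a,b,z\}$ shows that $D_{uz}$ is a function of $(D_{az},D_{bz},h_z)$. By (F3) and (1),

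$$
D_{az}+D_{bz}-2D_{uz}=2\psi(t)\big(1-kD_{uz}+\ell(h_z-h)\big)\tag{5}
$$

for a linear form $\ell$, which may depend on $h$ and $t$.

*Step 2: nearest nodes are unique.* Let $z$ have label $h'\in H^\circ$, and put $d=d(h,h')$. We claim that two nodes $a,b$ of layer $h$ with $D_{az}=D_{bz}=d$ are twins.

If not, mixing with a triple in which they are twins gives such a pair with $\rho_{ab}=2t$, for every small $t$. Write (5) as $D_{az}+D_{bz}=\kappa D_{uz}+\gamma$, where $\kappa=2-2k\psi(t)>0$. Attaching a midpoint $u$, we get $2d\ge\kappa d+\gamma$.

On the other hand, Lemma 1(b) and $(O_1)$ give a triple $(a,u,z)$ with $a,u$ in layer $h$ and $D_{uz}=d<D_{az}$. Mixing with the triple in which $a$ is a twin of $u$, we may assume $\rho_{au}=t$. Attach $b$ so that $(a,u,b)$ is a $(t,t)$-segment. Then $2d<D_{az}+D_{bz}=\kappa d+\gamma$, a contradiction.

*Step 3: reduction to one layer.* Fix a base layer $h_0\in H^\circ$. Let $k$ and $\ell$ be as in (5) for this layer and one fixed $t$. Write labels as $h_0+g$, where $g$ lies in the linear span $W$ of $H-h_0$. Until Step 5, all labels are in $H^\circ$. We regard $d$ as a function of $(g,g')$ and put $\nu(g)=d(g,0)$.

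A *foot* of a node $c$ with label $h_0+g$ is a node $\hat c$ of the base layer with $D_{c\hat c}=\nu(g)$. We can attach a foot to any node. Conversely, to any node of the base layer we can attach a node with prescribed label that has it as a foot. By Step 2, both are unique up to twins.

Let $z$ have label $h_0+g'$. Attaching along $\{\hat c,z\}$ shows that, for fixed $g$, the entry $D_{cz}$ is a function of $(D_{\hat cz},g')$. By (F3),

$$
D_{cz}=\lambda(g)D_{\hat cz}+\mu_g(g')+\nu(g),\tag{6}
$$

where $\mu_g$ is linear on $W$. The constant term is found by taking $z=\hat c$. Uniqueness of the foot gives $\lambda(g)>0$.

Applying (6) twice, we obtain

$$
D_{cz}=\lambda(g)\lambda(g')D_{\hat c\hat z}+d(g,g'),\qquad d(g,g')=\lambda(g)\nu(g')+\mu_g(g')+\nu(g).\tag{7}
$$

The last term of the first formula is the minimum $d(g,g')$ because the two feet can be twins. Next apply (5) to a node whose foot is $u$, and use (6). This gives

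$$
\lambda(g)=1-k\nu(g)+\ell(g).\tag{8}
$$

Abbreviate $\nu=\nu(g)$ and $\nu'=\nu(g')$, and put $m(g,g')=\mu_g(g')-\nu\,\ell(g')$. Then

$$
d(g,g')=\nu+\nu'-k\nu\nu'+\ell(g)\nu'+\ell(g')\nu+m(g,g').\tag{9}
$$

Since $d$ is symmetric, so is $m$. As $m$ is linear in $g'$, it is the restriction of a symmetric bilinear form on $W$.

By (7), a pair $(x,X)$ with labels $h_0+g_i\in H^\circ$ is a configuration if and only if the matrix

$$
\hat D_{ij}=\frac{D_{ij}-d(g_i,g_j)}{\lambda(g_i)\lambda(g_j)}
$$

belongs to the base layer. For one direction attach feet. For the other, attach nodes with the given labels to the configuration $\hat D$.

*Step 4: the semidefiniteness condition.* Suppose first that $k>0$. Put $s(g,g')=-\ell(g)\ell(g')-k\,m(g,g')$. From (8) and (9),

$$
\lambda(g)\lambda(g')+k\,d(g,g')=1+\ell(g)+\ell(g')-s(g,g').
$$

Therefore

$$
\lambda(g_i)\lambda(g_j)(1-k\hat D_{ij})=1-kD_{ij}+\ell(g_i)+\ell(g_j)-s(g_i,g_j).
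$$

By Proposition 1, $(x,X)$ is a configuration exactly when the matrix on the right is positive semidefinite. After division by $2k$, its entries have the form $X_{ij}+B(h_i,h_j)$ of Definition 3.

The largest value of $D$ in layer $h_0+g$ is

$$
\tfrac2k\lambda(g)^2=\tfrac2k\big(1+2\ell(g)-s(g,g)\big).
$$

By mixing, this is concave in $g$. Hence $s$ is positive semidefinite.

Now suppose that $k=0$, and put $s=-m/2$. From $d(g,g)=0$ we get $\nu(g)=s(g,g)/\lambda(g)$, so $s$ is positive definite on $W$. Assume that $\ell(w)=1$ for some $w\in W$. For $p,q$ near $1$, formula (9) gives

$$
d\big((p-1)w,(q-1)w\big)=s(w,w)\Big(\frac pq+\frac qp-2\Big).
$$

The Hessian determinant of the bracket is $-(p^{-2}-q^{-2})^2$, which is negative for $p\neq q$. This contradicts the convexity of $d$.

So $\ell=0$ on $W$, $\lambda\equiv1$ and $d(g,g')=s(g-g',g-g')$. By Proposition 1 and Schoenberg's theorem, $(x,X)$ is a configuration exactly when $\big(X_{ij}-s(g_i,g_j)\big)\succeq_e0$.

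*Step 5: boundary labels.* In both cases $s$ is positive semidefinite. Hence the condition of Step 4, together with $h_i\in H$, defines a closed convex set. This set and $\mathcal K(V)$ have the same members with labels in $H^\circ$. Mixing with the constant configuration of label $h_0$ shows that these members are dense in both sets. So the two sets coincide. □

### 4.3 Multiple-block case and completion

*Proof of Theorem 1* The union of two cliques is chordal, so (1) implies (2).

Assume (2). By Lemma 5 and Propositions 3 and 4, $\mathcal K$ is semidefinite or 3-local. A chordal graph on at most four nodes is built by repeatedly joining a new node to a clique of at most three nodes. So it is completable, and (3) holds.

Assume (3), and let $G$ be chordal. Suppose first that $\mathcal K$ is semidefinite. All labels are specified, so completing $X$ amounts to completing $M=(X_{ij}+B(h_i,h_j))$. On a chordal graph, a partial matrix whose clique submatrices are positive semidefinite has a positive semidefinite completion [10]. The same statement holds for EDMs [1]. Apply the first result to $M$ or, in the case of $\succeq_e$, the second to $(M_{ii}+M_{jj}-2M_{ij})$.

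Suppose now that $\mathcal K$ is 3-local and $G$ is not complete. By [10], there is a missing edge $ij$ whose addition keeps $G$ chordal. The common neighbours of $i$ and $j$ are pairwise adjacent, because $G$ has no chordless 4-cycle.

For each common neighbour $c$, the values of $X_{ij}$ that make $\{i,j,c\}$ a configuration form an interval. These intervals are nonempty and meet pairwise, since the three-node path and the diamond graph are completable. So they have a common point, which we take as $X_{ij}$. If there is no common neighbour, we use the completability of two isolated nodes. By 3-locality, every clique of $G+ij$ now carries a configuration. Induction on the number of missing edges gives (1). □

*Remark 1* Regularity cannot be dropped. The copositive matrices, with $x=0$, form a class for which every graph is completable [11]. This class is not semidefinite, since $X_{ij}$ is unbounded above for fixed labels. It is not 3-local, as the $4\times4$ matrix with unit diagonal and off-diagonal entries $-1/2$ shows. Convexity cannot be dropped either: it is what excludes the hyperbolic case $k<0$ in Proposition 1; compare [19].

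## 5 Comparison to the SDP relaxation and BQP completion

Let $\mathcal Q_\Omega(V)$ be the closed convex hull of $\{(x,xx^\top):x\in\Omega^V\}$, and let $H_\Omega$ be the closed convex hull of $\{(t,t^2):t\in\Omega\}$. A *relaxation over $\Omega$* is a class containing $\mathcal Q_\Omega$. Two examples are

$$
\mathrm{SDP}_\Omega(V)=\{(x,X):h_i\in H_\Omega\ \forall i,\ X\succeq xx^\top\}
$$

and the class $\mathrm{TRI}_\Omega$ of pairs whose restrictions to at most three nodes lie in $\mathcal Q_\Omega$. For $\Omega=\{0,1\}$, the class $\mathcal Q_\Omega$ is the BQP, and $\mathrm{TRI}_\Omega$ is given by the McCormick and triangle inequalities [17].

*Example 1* On the nodes $1,2,3,u,v$, let $x=\operatorname{diag}X$ and

$$
X=\frac14\begin{pmatrix}2&1&1&1&1\\1&2&1&1&1\\1&1&2&0&1\\1&1&0&1&?\\1&1&1&?&1\end{pmatrix}.
$$

The block $\{1,2,3,u\}$ is the average of $yy^\top$ over $y=0000,\,0110,\,1010,\,1101$. The block $\{1,2,3,v\}$ is the average over $y=1000,\,0100,\,0010,\,1111$. So both blocks lie in the BQP.

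The vector $(1,1,-1,-2,0)$ is in the kernel of every positive semidefinite completion, which forces $X_{uv}=1/8$. Then

$$
(D_{uv},D_{v3},D_{u3})=(1/4,\,1/4,\,3/4).
$$

In the BQP, $D$ satisfies the triangle inequality. So there is no BQP completion.

**Theorem 2** *Let $\Omega\subseteq\mathbb R$ have at least two elements, and let $\mathcal K$ be a relaxation over $\Omega$.*

(a) *If $\mathcal K$ is regular and has $(O_4)$, then $\mathcal K\supseteq\mathrm{SDP}_\Omega$ or $\mathcal K\supseteq\mathrm{TRI}_\Omega$.*

(b) *If $\mathcal K\subseteq\mathrm{SDP}_\Omega$ and $\mathcal K$ has $(O_3)$, then $\mathcal K=\mathrm{SDP}_\Omega$.*

*Proof* We first show that a semidefinite relaxation contains $\mathrm{SDP}_\Omega$. Put $B'(h_i,h_j)=x_ix_j+B(h_i,h_j)$, which is affine in each argument. Since $\mathcal K\supseteq\mathcal Q_\Omega$, the matrix $N=(B'(h_i,h_j))$ satisfies $N\succeq0$ (respectively $N\succeq_e0$) whenever all labels have the form $(t,t^2)$ with $t\in\Omega$.

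Labels in $H_\Omega$ are affine combinations of such labels. Their matrix therefore has the form $PNP^\top$ with $Pe=e$, and it inherits the property. Adding $X-xx^\top\succeq0$ proves the claim. A 3-local relaxation contains $\mathrm{TRI}_\Omega$ by definition, so (a) follows from Theorem 1.

In (b), the class is regular and all its matrices $D$ are EDMs. Choose distinct $t_1,t_2\in\Omega$. The substitution $t\mapsto t_1+(t_2-t_1)t$ induces an affine bijection on pairs $(x,X)$. It preserves the condition $X\succeq xx^\top$, multiplies $D$ by $(t_2-t_1)^2$, and maps the BQP into $\mathcal K$.

Apply this substitution to the two blocks of Example 1 and use $(O_3)$. The completion is forced, so $\mathcal K$ contains a triple with $D$-values $(p,p,3p)$, where $p>0$. Exchanging $t_1$ and $t_2$ gives a second triple with the same $D$. In the average of the two triples, all three labels equal the midpoint of $(t_1,t_1^2)$ and $(t_2,t_2^2)$.

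Mixing with a constant configuration moves a multiple of this triple into a layer in $H^\circ$. By Lemma 5, all these layers are rigid. By Proposition 4, which needs only $(O_3)$, the class $\mathcal K$ is semidefinite. Hence it contains $\mathrm{SDP}_\Omega$. □

The binary case has a direct reading in terms of bounds.

**Corollary 1** *Let $\mathcal K$ be a relaxation over $\{0,1\}$.*

(a) *If $\mathcal K\subsetneq\mathrm{SDP}_{\{0,1\}}$, there is an unconstrained binary quadratic problem, with two blocks sharing at most three variables, whose block bound is strictly weaker than its $\mathcal K$-bound.*

(b) *If $\mathcal K$ is regular and has $(O_4)$, its worst-case integrality ratio for Max-Cut is at most the Goemans–Williamson constant $0.878\ldots$*

*Proof* (a) By Theorem 2(b), some feasible point of such a two-block relaxation has no completion. The projection of $\mathcal K(V)$ onto the specified entries is compact and convex. A linear form separating the point from it is the required objective.

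(b) The infimum over all graphs of the ratio between the maximum cut and the SDP bound is the constant of [9], by [7]. For the triangle relaxation this infimum is $1/2$, by [18]. Apply Theorem 2(a). □

Example 1 also completes the description of the graphs studied in [2].

**Corollary 2** *A graph is BQP-completable if and only if it is chordal and any two maximal cliques share at most two nodes.*

*Proof* Sufficiency, and the necessity of chordality, are [2, Propositions 5 and 4]. Two maximal cliques sharing three nodes contain an induced copy of the pattern of Example 1. Place the example there and set all other variables to zero. □

*Remark 2* The overlap sizes in Theorem 1 and Theorem 2(b) are optimal. The BQP has $(O_2)$ by [2, Proposition 2], so three cannot be lowered in Theorem 2(b). For Theorem 1, take the regular class with $x=0$ and $X\in\operatorname{conv}\{yy^\top:y\in\{\pm1\}^V\}$. Normalizing $y$ to $1$ at one common node turns an overlap of size $r\ge1$ into a BQP overlap of size $r-1$. So this class has $(O_3)$, but by Example 1 it does not have $(O_4)$.

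## 6 Conclusions

Among regular convex classes, completion on all chordal graphs has only two sources. One is positive semidefiniteness. The other is the fact that pairwise intersecting intervals have a common point. In particular, the lossless decomposition over diamonds found in [2] cannot be extended to overlap three by any relaxation, in the sense of Section 5, that is strictly stronger than SDP.

The results concern blocks that exchange only the entries of $x$ and $X$. They do not apply to formulations in which blocks also share higher moments or other joint auxiliary variables. We have reduced the 3-local case to a condition on four nodes, but we have not listed all its solutions. We also do not know whether $(O_3)$ suffices in Theorem 2(a).

## References

1. Bakonyi, M., Johnson, C.R.: The Euclidian distance matrix completion problem. SIAM Journal on Matrix Analysis and Applications **16**(2), 646–654 (1995)
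2. Bettiol, E., Bomze, I., Létocart, L., Rinaldi, F., Traversi, E.: Mining for diamonds — matrix generation algorithms for binary quadratically constrained quadratic problems. Computers & Operations Research **142**, 105735 (2022). Statement numbers refer to the preprint.
3. Birkhoff, G.: Metric foundations of geometry. I. Transactions of the American Mathematical Society **55**, 465–492 (1944)
4. Bryant, D., Nies, A., Tupper, P.: Fraïssé limits for relational metric structures. arXiv:1901.02122 (2019)
5. Conant, G.: Distance structures for generalized metric spaces. Annals of Pure and Applied Logic **168**(3), 622–650 (2017)
6. Drew, J.H., Johnson, C.R.: The completely positive and doubly nonnegative completion problems. Linear and Multilinear Algebra **44**(1), 85–92 (1998)
7. Feige, U., Schechtman, G.: On the optimality of the random hyperplane rounding technique for MAX CUT. Random Structures & Algorithms **20**(3), 403–440 (2002)
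8. Fukuda, M., Kojima, M., Murota, K., Nakata, K.: Exploiting sparsity in semidefinite programming via matrix completion I: General framework. SIAM Journal on Optimization **11**(3), 647–674 (2001)
9. Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. Journal of the ACM **42**(6), 1115–1145 (1995)
10. Grone, R., Johnson, C.R., Sá, E.M., Wolkowicz, H.: Positive definite completions of partial Hermitian matrices. Linear Algebra and its Applications **58**, 109–124 (1984)
11. Hogben, L., Johnson, C.R., Reams, R.: The copositive completion problem. Linear Algebra and its Applications **408**, 207–211 (2005)
12. Kojima, M., Kim, S., Arima, N.: Local-to-global exactness of SDP relaxations for sparse QCQPs. arXiv:2606.21823 (2026)
13. Lebedeva, N., Petrunin, A.: Metric foundations of geometry. arXiv:2609.26410 (2026)
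14. Lindenstrauss, J.: Extension of compact operators. Memoirs of the American Mathematical Society **48** (1964)
15. Ling, C.H.: Representation of associative functions. Publicationes Mathematicae Debrecen **12**, 189–212 (1965)
16. Miesch, B., Pavón, M.: Ball intersection properties in metric spaces. arXiv:1610.03307 (2016)
17. Padberg, M.: The Boolean Quadric Polytope: some characteristics, facets and relatives. Mathematical Programming **45**, 139–172 (1989)
18. Poljak, S., Tuza, Z.: The expected relative error of the polyhedral approximation of the max-cut problem. Operations Research Letters **16**(4), 191–198 (1994)
19. Putinar, M., Vishwakarma, P.K.: Hyperbolic distance matrix completion. arXiv:2609.10403 (2026)
20. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
21. Schoenberg, I.J.: Metric spaces and positive definite functions. Transactions of the American Mathematical Society **44**(3), 522–536 (1938)
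22. Zheng, Y., Fantuzzi, G., Papachristodoulou, A.: Chordal and factor-width decompositions for scalable semidefinite and polynomial optimization. arXiv:2107.02379 (2021)
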